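\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{Which Biases Can Fairness Undo?\\ Optimal Recovery with Any Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum and Stangl showed that a fairness constraint can recover the Bayes optimal classifier from biased training data, in a model with two labels and uniform noise. We determine how far this phenomenon extends when the label set is any finite set and the distribution, hypothesis class and loss are arbitrary. Our premise is that, on the true distribution, the best attainable loss is the same in two groups up to a relative error $\epsilon$, for every loss function.

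Suppose that examples from one group are discarded and downgraded at unknown rates that depend on their true label. With $k$ labels, we show that enforcing the premise on the training data gives excess true loss $O(\epsilon+\epsilon^2\log^2k)$, however severe the bias. No method does better, up to a constant factor. For $\epsilon=0$ recovery is exact, and we characterize all the families of label-dependent biases for which this is so. With three or more labels, permitting a single kind of upward mislabeling already makes recovery impossible. We also give a finite-sample algorithm that makes polynomially many calls to ordinary ERM.
\end{abstract}

\section{Introduction}

Training data often misrepresent a disadvantaged group. Its strong candidates may be missing from the records, and those who appear may have been scored too low. Blum and Stangl \cite{BS} observed that a fairness requirement can then be useful to a decision maker who cares only about accuracy. If two groups are in truth alike, a disparity in the data carries information about the bias, and removing the disparity may remove the bias.

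Their theorem concerns binary labels that agree with a target classifier except for uniform noise. Real labels are often richer: interview scores, credit grades, triage levels, or lists of diagnoses from which some entries were omitted. Some individuals are harder to predict than others, and two groups are never exactly alike. This leaves two basic questions. \emph{Which biases can be undone using only the knowledge that the groups are alike? How much accuracy is lost when they are only approximately alike?}

We answer the first question for biases that depend on an individual's group and true label. We answer the second for all such biases that never raise a label. The groups may have unrelated features and unrelated optimal classifiers, and we never see an unbiased sample from the disadvantaged group.

\subsection{Summary of Results}

Say that two groups have \textbf{Equal Value} if, for every loss function, the hypothesis class can do equally well on both. This holds in the model of \cite{BS}. More generally, it holds for unrestricted classifiers whenever the groups have the same distribution of true risk. Our intervention re-weights the labels of the disadvantaged group until the training data satisfy Equal Value, and then runs Empirical Risk Minimization (ERM).

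Our main result (Theorem \ref{main}) concerns \textbf{One-Sided Bias}. Here there are $k$ ordered labels, and examples with each label may be discarded or moved to any lower label, at $k(k+1)/2$ unknown rates. If Equal Value holds up to relative error $\epsilon$, the smallest excess error that can be guaranteed is
\[
\Theta\big(\min\{1,\ \epsilon+\epsilon^2\log^2k\}\big),
\]
and our intervention attains it. The constants are absolute. There is no margin condition and no dependence on the severity of the bias or the sizes of the groups. Thus the loss in accuracy is proportional to the true inequality between the groups for as many as $e^{1/\sqrt\epsilon}$ labels.

Three further results complete the picture.
\begin{itemize}
\item A family of biases can be undone under exact Equal Value if and only if no two of its members differ by a rotation, in a precise spectral sense. When any method works, ours does (Theorem \ref{char}).
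\item The usual parity conditions cannot replace Equal Value. With three labels, recovery can be impossible even if the Bayes optimal classifier has the same confusion matrix in both groups (Proposition \ref{confusion}).
\item On well-conditioned instances, polynomially many examples and ERM calls suffice to recover from One-Sided Bias (Theorem \ref{efficient}).
\end{itemize}
Except in Theorem \ref{efficient}, we follow \cite{BS} in giving the learner the biased distribution itself.

\subsection{Related Work}

The idea that a fairness rule can improve the quality of decisions appears in Kleinberg and Raghavan \cite{KR}. Blum and Stangl \cite{BS} brought it to learning, using the Equal Opportunity constraint of \cite{HPS}. The closest later work is by Sharma and Deshpande \cite{SD}. They extend the result to Massart noise, and to general distributions if the classifier may abstain or the optimum is unchanged by small perturbations. Their labels are binary and their bias parameters must satisfy inequalities. They require parity only of the optimal classifier, whereas we require it for every loss. Proposition \ref{confusion} shows that some such strengthening is necessary beyond two labels.

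Maity et al.\ \cite{MMYS} characterize when risk parity constraints undo a subpopulation shift. Their shifts preserve the conditional risks of every classifier, which mislabeling does not. Diana and Tolbert \cite{DT} correct under-representation with the help of a small unbiased sample from each group.

Equal Value is a version of the ``we're all equal'' worldview of Friedler et al.\ \cite{FSV}, expressed through Blackwell's comparison of experiments \cite{Bl}. Correcting a loss by an inverse noise matrix is standard \cite{NDRT,PRMNQ}, and the difficulty lies in finding the matrix. Known methods use examples of nearly certain label or related geometric conditions \cite{PRMNQ,KBS,LLHNS,JMZS}, or several conditionally independent views of each label \cite{LCZ}. We assume neither.

Our main technical tool is an inequality for near-isometries of an arbitrary normed space (Lemma \ref{rigid}). Its Euclidean counterpart is Kahan's inequality for matrices with real spectrum \cite{Ka}. We do not know of an earlier version for general norms, and passing through a Euclidean norm would lose a power of $k$. The proof borrows two devices: cancelling the poles of a resolvent by a Blaschke-type product, as in \cite{DS}, and Newman's contour integral \cite{Ne}, which was applied to operators in \cite{AOR}. Our lower bound is suggested by the logarithmic Markov inequality for the weight $e^{-|x|}$ \cite{NT}.

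\section{Model}

\subsection{True Label Generation}

There are two groups, $A$ and $B$, and labels $[k]=\{1,\dots,k\}$ with $k\ge2$. Group $g$ has an arbitrary true distribution $D_g$ on $\mathcal X_g\times[k]$. We sometimes describe a distribution by a row vector of densities $f(x)=(f_1(x),\dots,f_k(x))$, one for each label. The \emph{risk vector} of $x$ is the conditional distribution of $y$ given $x$.

Each group has a class $\cH_g$ of classifiers $h:\mathcal X_g\to[m]$, where $m\geq 2$ is the number of decisions. We work with utilities, which are negated losses. For $U\in\R^{k\times m}$, define the utility of $h$ and the \emph{value} of the problem by
\[
u_g(h;U)=\E_{D_g}\,U(y,h(x)),\qquad V_g(U)=\max_{h\in\cH_g}u_g(h;U).
\]
We assume for convenience that the maxima are attained. Accuracy is the case $m=k$, $U=I$. The \emph{stakes} of the problem are
\begin{equation}\label{stakes}
\|U\|_g=\max_{h\in\cH_g}\sum_{a\in[m]}\big|\E_{D_g}[U(y,a)\mathbf 1\{h(x)=a\}]\big|=\max_S V_g(US),
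\end{equation}
where $S$ ranges over diagonal $m\times m$ matrices of signs. This is a seminorm, and
$|u_g(h;U)|\le\|U\|_g\le\max_{y,a}|U(y,a)|$.

\begin{defn}
The groups satisfy \textbf{$\epsilon$-Equal Value} if $|V_B(U)-V_A(U)|\le\epsilon\|U\|_A$ for all $U$. The case $\epsilon=0$ is \textbf{Equal Value}.
\end{defn}

\begin{lem}\label{risk}
Let both classes contain all measurable classifiers. Suppose the law of the risk vector in Group $B$ has a density in $[1-\epsilon/2,1+\epsilon/2]$ with respect to its law in Group $A$. Then $\epsilon$-Equal Value holds.
\end{lem}
\begin{proof}
Let $q$ be the risk vector and $t=qU$. Then $V_g(U)=\E_g\max_at_a$, so $|V_B(U)-V_A(U)|\le\frac\epsilon2\E_A\max_a|t_a|$. For independent uniform signs and $a\ne b$, we have $\E\max(s_at_a,s_bt_b)=\frac12\max(|t_a|,|t_b|)$. Hence $\E_A\max_a|t_a|\le2\,\E_SV_A(US)\le2\|U\|_A$.
\end{proof}

In the model of \cite{BS}, the risk vector takes the same two values with the same probabilities in both groups, so $\epsilon=0$. This remains true for any classes containing the target classifier, its complement and the constants.

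\subsection{Biased Training Data}

Data from Group $A$ are unbiased. An example from Group $B$ with true label $i$ is kept and recorded with label $j$ with probability $M_{ij}$, and is discarded with the remaining probability. So a \emph{bias} is a nonnegative $k\times k$ matrix $M$ with row sums at most one. If $Z$ is the overall probability of being kept, the training distribution $\tilde D$ has density $fM/Z$. Utilities and values on $\tilde D$ therefore satisfy
\begin{equation}\label{transform}
\tilde u(h;U)=u_B(h;MU/Z),\qquad \tilde V(U)=V_B(MU/Z).
\end{equation}
A \emph{bias model} is a set $\cM$ of invertible biases. The learner knows $D_A$, $\tilde D$ and $\cM$, but not $M$ or $Z$.

\begin{defn}
\textbf{One-Sided Bias} is the model consisting of all lower triangular biases with positive diagonal.
\end{defn}

In words, no label is ever raised, and each label has some chance of being recorded correctly. For $k=2$ this is exactly the combination of Under-Representation Bias and Labeling Bias in \cite{BS}:
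\[
M=\begin{pmatrix}\beta_{NEG}&0\\ \beta_{POS}\,\nu&\beta_{POS}(1-\nu)\end{pmatrix}.
\]
Partially ordered labels are included, since a partial order extends to a total one. For example, the label may be a subset of $\ell$ possible diagnoses, with arbitrarily correlated omissions. Then $k=2^\ell$, which is one reason to care about logarithmic dependence on $k$.

\subsection{Fairness Intervention}

A \emph{correction} is a matrix $W=c\,(M')^{-1}$ with $c>0$ and $M'\in\cM$. It counts an example recorded with label $j$ as $W_{ji}$ examples with label $i$. Some of these weights may be negative.

\begin{defn}
\textbf{Equal Value Re-Weighting} with tolerance $\epsilon$ chooses any correction $W$ such that
\begin{equation}\label{constraint}
|\tilde V(WU)-V_A(U)|\le\epsilon\|U\|_A\quad\text{for all }U.
\end{equation}
Given a utility $U$, it returns for Group $B$ any $\hat h\in\cH_B$ maximizing $\tilde u(h;WU)$.
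\end{defn}

The constraint involves only the training distributions, and one correction serves all utilities. Plain ERM is already optimal for Group $A$, so we only discuss performance on Group $B$.

\section{Recovery Behavior Across Bias Models}

This section explains informally when the intervention works. The true correction $W_0=ZM^{-1}$ always satisfies \eqref{constraint}. The danger is that a wrong correction does too. By \eqref{transform}, using $W$ amounts to optimizing $NU$ in place of $U$ on the true distribution, where
\[
N=MW/Z
\]
is the \emph{residual bias}. Under exact Equal Value, the constraint says that $N$ preserves the value of every decision problem. In particular $N$ is an isometry for the stakes.

\subsection{One-Sided Bias}

Here $N$ is triangular with positive diagonal, so its eigenvalues are positive. The only isometry with positive eigenvalues is the identity, and so recovery is exact.

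For illustration, take the example with which \cite{BS} show that ordinary re-weighting fails. True labels are noiseless, a quarter of them are positive, and $\beta_{POS}=1$, $\beta_{NEG}=1/3$, $\nu=1/2$. The observed base rates agree, so matching them changes nothing. But the best observed accuracy is $1$ in Group $A$ and $3/4$ in Group $B$, so Equal Value detects the bias.

The approximate case is harder. A small error in correcting the top label affects the correction of every lower label, and one might expect such errors to compound exponentially in $k$. We show that the residual bias is only $O(\epsilon\log k)$, and that it enters the loss only through its square.

\subsection{Bias in Both Directions}

Now suppose there are three labels and the risk vectors are spread uniformly on a circle around the center of the simplex. One labeler occasionally makes the mistakes $1\to2\to3\to1$. Another makes the reverse mistakes at the same rate. Both shrink the circle by the same factor, but they turn it in opposite directions. No comparison with Group $A$ reveals which way it was turned. Section \ref{general} shows that such rotations are the only obstruction to exact recovery.

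\section{Main Results}

Logarithms are natural.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$ and $0\le\epsilon\le1/10$.
\begin{enumerate}
\item[(a)] Suppose the groups satisfy $\epsilon$-Equal Value and the bias is one-sided. Then \eqref{constraint} is feasible. For every utility $U$, every output $\hat h$ of Equal Value Re-Weighting satisfies
\[
V_B(U)-u_B(\hat h;U)\le C(\epsilon+\epsilon^2\log^2k)\,\|U\|_B.
\]
\item[(b)] There are a Group $A$ and two candidates for Group $B$, each satisfying $\epsilon$-Equal Value, that produce the same training distribution under suitable one-sided biases. Every classifier, even a randomized one, exceeds the Bayes error by at least $c\min\{1,\epsilon+\epsilon^2\log^2k\}$ on one of the two.
\end{enumerate}
\end{thm}

For accuracy $\|U\|_B\le1$, so the two parts match. In the model of \cite{BS}, part (a) recovers the Bayes optimal classifier for every noise rate below $1/2$, every group size and all bias parameters. Table \ref{summary} collects our results on what is possible.

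\begin{table}[ht]
\centering
\begin{tabular}{|p{4.1cm}|p{3.9cm}|p{5cm}|}
\hline
Bias model & True distribution & Recovery\\ \hline
One-sided & Equal Value & Exact\\ \hline
One-sided & $\epsilon$-Equal Value & Error $\Theta(\min\{1,\epsilon+\epsilon^2\log^2k\})$\\ \hline
One-sided, $k=3$ & Equal confusion matrices & No\\ \hline
One-sided and $1\to2$, $k\ge3$ & Equal Value & No\\ \hline
Arbitrary & Equal Value & Exact iff no resonant pair\\ \hline
\end{tabular}
\caption{The best guarantee available to any method.}
\label{summary}
\end{table}

\subsection{Proof of Main Theorem: Recovery}

The proof has three steps. We show that the residual bias is nearly an isometry, then that it is close to the identity, and finally that its distance from the identity affects the utility only at second order.

\begin{lem}\label{near}
Under $\epsilon$-Equal Value with $\epsilon\le1/10$, the correction $W_0$ satisfies \eqref{constraint}. If $W$ satisfies \eqref{constraint} and $N=MW/Z$, then for all $U$,
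\[
|V_B(NU)-V_B(U)|\le3\epsilon\|U\|_B,\qquad e^{-4\epsilon}\|U\|_B\le\|NU\|_B\le e^{4\epsilon}\|U\|_B.
\]
\end{lem}
\begin{proof}
By \eqref{transform}, $\tilde V(WU)=V_B(NU)$. For $W=W_0$ we have $N=I$, so the constraint is the assumption. For any feasible $W$, both $V_B(NU)$ and $V_B(U)$ are within $\epsilon\|U\|_A$ of $V_A(U)$.

Since $\|US\|_g=\|U\|_g$, applying the assumption to every $US$ in \eqref{stakes} gives $\|U\|_B\ge(1-\epsilon)\|U\|_A$. This proves the first inequality. Applying that inequality to every $US$ shows that $\|NU\|_B$ lies between $(1-3\epsilon)\|U\|_B$ and $(1+3\epsilon)\|U\|_B$. Finally $1-3\epsilon\ge e^{-4\epsilon}$.
\end{proof}

The next lemma is the heart of the argument. Its constant depends on neither the norm nor the dimension.

\begin{lem}\label{rigid}
Let $T$ be a linear operator on a finite-dimensional real normed space. Suppose its minimal polynomial has degree at most $k$, where $k\ge2$, and has only positive real roots. If $\|T\|,\|T^{-1}\|\le e^\kappa$ with $0\le\kappa\le1$, then
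\[
\|T-I\|\le630\,\kappa\log k.
\]
\end{lem}
\begin{proof}
It suffices to treat $\kappa>0$. Put $L=30\kappa\log k\ge20\kappa$. If $L>1$, then $\|T-I\|\le1+e\le4L$. So assume $L\le1$, and hence $\kappa\le1/20$.

Complexify the space with the norm $\|x+iy\|=\max_\theta\|x\cos\theta-y\sin\theta\|$, which preserves the norms of real operators. Write the roots of the minimal polynomial, with multiplicity, as $e^{\mu_j}$. They are eigenvalues, so $|\mu_j|\le\kappa$. Let $R(z)=(zI-T)^{-1}$. Expanding in powers of $T$ or of $T^{-1}$ gives
\begin{equation}\label{neumann}
\|R(z)\|\le\frac1{|z|-e^\kappa}\ \ (|z|>e^\kappa),\qquad
\|R(z)\|\le\frac1{e^{-\kappa}-|z|}\ \ (|z|<e^{-\kappa}).
\end{equation}
We will integrate over the circle $\Gamma=\{|z-1|=L\}$, which encloses the spectrum. First we need a bound where $\Gamma$ crosses the annulus $e^{-2\kappa}\le|z|\le e^{2\kappa}$.

\emph{Cancelling the poles.} On the strip $|\operatorname{Re}w|\le2\kappa$ define
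\[
b(w)=\prod_j\prod_{n\in\mathbb Z}\tan\frac{\pi(w-\mu_j-2\pi in)}{12\kappa},
\]
taking the factors $n$ and $-n$ together. Such a pair tends to $(-i)\cdot i=1$ exponentially fast, so the product converges locally uniformly. For real $u$ and $v$,
\[
|\tan(u+iv)|^2=\frac{\sin^2u+\sinh^2v}{\cos^2u+\sinh^2v}.
\]
Every factor has $|u|\le\pi/4$, so its modulus lies between $\tanh|v|$ and $1$. Thus $|b|\le1$, and $|b|$ has period $2\pi i$.

The zeros of $b$ cancel the poles of $R(e^w)$, with multiplicity. So $b(w)R(e^w)$ is analytic on the strip, and its norm is periodic. On the two boundary lines this norm is at most $2/\kappa$, by \eqref{neumann}. The maximum principle gives
\begin{equation}\label{strip}
|b(w)|\,\|R(e^w)\|\le2/\kappa\quad\text{throughout the strip.}
\end{equation}

\emph{Crossing the annulus.} Let $z\in\Gamma$ lie in the annulus. Write $z=e^w$ with $t=|\operatorname{Im}w|\le\pi/2$. Then $L=|e^w-1|\le3\kappa+t$, so $t\ge25\kappa\log k$. Also $|\operatorname{Im}w-2\pi n|\ge t+\pi|n|$ for every $n$. Using $\tanh v\ge1-2e^{-2v}$ and $\pi/6>1/2$, we get
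\[
1-|b(w)|\le2k\,e^{-t/(2\kappa)}\sum_{n\in\mathbb Z}e^{-\pi|n|/(2\kappa)}\le4k^{-11}\le\tfrac12.
\]
By \eqref{strip}, $\|R(z)\|\le4/\kappa$. In the annulus $\big||z|^2-1\big|\le5\kappa$, so
\begin{equation}\label{weighted}
\big||z|^2-1\big|\cdot\|R(z)\|\le20.
\end{equation}
At points of $\Gamma$ outside the annulus, \eqref{neumann} and $|z|\le2$ bound the left side by $6$. Hence \eqref{weighted} holds on all of $\Gamma$.

\emph{The integral.} On $\Gamma$ we have $|z|^2-1=(z-1)+L^2+L^2/(z-1)$. The function $R(z)/(z-1)$ is analytic outside $\Gamma$ and is $O(|z|^{-2})$ at infinity, so its integral vanishes. Cauchy's formula then gives
\[
\frac1{2\pi i}\oint_\Gamma(|z|^2-1)R(z)\,dz=T-I+L^2I.
\]
By \eqref{weighted}, $\|T-I\|\le20L+L^2\le21L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We drop the subscript $B$. Feasibility is part of Lemma \ref{near}. By the same lemma, $U\mapsto NU$ induces an operator $T$ on the quotient of $\R^{k\times m}$ by $\{U:\|U\|=0\}$, with $\|T\|,\|T^{-1}\|\le e^{4\epsilon}$. The characteristic polynomial of $N$ annihilates $T$. It has degree $k$, and its roots are positive because $N$ is triangular with positive diagonal. Lemma \ref{rigid} gives
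\[
\|(N-I)^2U\|\le(2520\,\epsilon\log k)^2\,\|U\|.
\]
The output $\hat h$ is optimal for $NU$ on the true distribution, so $u(\hat h;NU)=V(NU)$. Now write $U=2NU-N^2U+(N-I)^2U$. By linearity,
\begin{align*}
u(\hat h;U)&\ge2V(NU)-V(N^2U)-\|(N-I)^2U\|\\
&=V(U)+\big[V(NU)-V(U)\big]-\big[V(N^2U)-V(NU)\big]-\|(N-I)^2U\|.
\end{align*}
By Lemma \ref{near}, the two brackets have absolute values at most $3\epsilon\|U\|$ and $3\epsilon\|NU\|\le5\epsilon\|U\|$.
\end{proof}

Triangularity was used only to make the eigenvalues of $N$ positive. The same bound therefore holds for other models with this property, such as the model of all symmetric positive definite biases.

\subsection{Proof of Main Theorem: Tightness}

In this subsection the classes contain all measurable classifiers and $m=k$. We begin with a way to make two populations indistinguishable.

\begin{lem}\label{hide}
Let $f$ and $f'$ be distributions with $f'=fN$, where $N$ is lower triangular with positive diagonal. That is, each $f'_j$ is a positive multiple of $f_j$ plus a linear combination of $f_{j+1},\dots,f_k$. Then there are one-sided biases with $fM=f'M'$.
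\end{lem}
\begin{proof}
Let $M'_{ij}=t^i$ for $i\ge j$ and $M'_{ij}=0$ otherwise, and let $M=NM'$. For $i\ge j$, the entry $M_{ij}=\sum_{l=j}^iN_{il}t^l$ is positive when $t$ is large. Scale both matrices by a common factor to make their row sums at most one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We give one construction for each term. In both we bound from below the sum of a classifier's excess errors on the two candidates. Such a bound extends to randomized classifiers by averaging.

\emph{The linear term.} Use only labels $1$ and $2$. Group $A$ has three points, with label masses $(\frac14,0)$, $(0,\frac14)$ and $(\frac14,\frac14)$. The two candidates multiply the masses of label $1$ by $1\mp\epsilon/4$ and those of label $2$ by $1\pm\epsilon/4$. Lemma \ref{hide} applies with $N$ diagonal.

Values change by at most $\frac\epsilon4\max_{y\le2,a}|U(y,a)|$. A classifier that uses decision $a$ only at the point with pure label $y$ shows that $\|U\|_A\ge|U(y,a)|/4$. So $\epsilon$-Equal Value holds. At the third point the candidates favor different labels, each by a mass of $\epsilon/8$. The excess errors therefore sum to at least $\epsilon/8$.

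\emph{The quadratic term.} Put $n=k-5$ and $H=\sum_{j=1}^n1/j$. We may assume $H\ge100$, since otherwise $k$ is bounded and the linear term suffices. Let $\delta=1/(4n)$ and
\[
p(x)=\operatorname{Im}\prod_{j=1}^n\Big(\cosh\delta x+\frac{i\sinh\delta x}{\delta j}\Big),\qquad x\in\R.
\]
This is a real linear combination of the functions $e^{(2l-n)\delta x}$, $0\le l\le n$. With $s=\tanh(\delta x)/\delta$, we can write $p=\rho\sin\theta$, where
\[
\theta(x)=\sum_{j=1}^n\arctan\frac sj,\qquad
\rho(x)=(\cosh\delta x)^n\prod_{j=1}^n\Big(1+\frac{s^2}{j^2}\Big)^{1/2}.
\]
We have $|s|\le|x|$ and $\prod_{j\ge1}(1+s^2/j^2)=\sinh(\pi s)/(\pi s)\le e^{\pi|s|}$. Also $\theta'=s'\sum_jj/(j^2+s^2)$, and $2/3\le s'\le1$ on $[0,1]$. Therefore
\begin{equation}\label{osc}
1\le\rho(x)\le e^{2|x|}\ \text{ on }\R,\qquad H/3\le\theta'(x)\le H\ \text{ on }[0,1].
\end{equation}
So $p$ oscillates at frequency about $\log k$, while its growth rate is bounded independently of $k$. Define $k$ positive functions by
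\begin{gather*}
F_1=4\cosh2x-p,\qquad F_2=4\cosh2x+p,\qquad F_3=e^{2x},\qquad F_4=e^{-2x},\\
F_{5+l}=e^{(2l-n)\delta x}/(n+1)\qquad(0\le l\le n).
\end{gather*}
Let $f^\tau(x)=F(x+\tau)e^{-3|x|}/Z_\tau$, where $Z_\tau$ makes the total mass one. Set $\tau=\min\{\epsilon/20,1/H\}$. Group $A$ is $f^0$, and the two candidates are $f^0$ and $f^\tau$. Since $\sum_yF_y\le11\cosh2x$, we have $Z_0\le13.2$. A change of variable gives $e^{-3\tau}\le Z_\tau/Z_0\le e^{3\tau}$, so $Z_\tau\le14$.

The candidates are indistinguishable. Translation multiplies each of $F_3,\dots,F_k$ by a positive constant, and changes $F_1$ and $F_2$ by linear combinations of $F_3,\dots,F_k$. So Lemma \ref{hide} applies.

Both satisfy $\epsilon$-Equal Value. In the coordinate $x+\tau$, the population $f^\tau$ has the same risk vectors as $f^0$, and its density relative to $f^0$ lies in $[e^{-6\tau},e^{6\tau}]\subseteq[1-\epsilon/2,1+\epsilon/2]$. So Lemma \ref{risk} applies.

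It remains to compare the Bayes optimal classifiers. By \eqref{osc}, $\min(F_1,F_2)\ge e^{2|x|}\ge F_y$ for $y\ge3$. So the best label is $1$ or $2$, according to the sign of $p(x)$ for one candidate and of $p(x+\tau)$ for the other. Where these signs differ, any prediction contributes density at least
\[
\tfrac17e^{-3|x|}\min\{|p(x)|,|p(x+\tau)|\}
\]
to the sum of the excess errors.

By \eqref{osc}, $\sin\theta$ has at least $H/(6\pi)-1\ge H/25$ zeros in $[\frac14,\frac34]$, and they are at least $\pi/H>\tau$ apart. Let $x_0$ be one of them and let $x\in[x_0-2\tau/3,\,x_0-\tau/3]$. Both $\theta(x_0)-\theta(x)$ and $\theta(x+\tau)-\theta(x_0)$ lie in $[H\tau/9,\,2/3]$. Hence $p(x)$ and $p(x+\tau)$ have opposite signs and magnitudes at least $H\tau/10$. The excess errors sum to at least
\[
\frac H{25}\cdot\frac\tau3\cdot\frac{e^{-3}}7\cdot\frac{H\tau}{10}=\Omega(H^2\tau^2)=\Omega\big(\min\{1,\epsilon^2\log^2k\}\big).
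\]
Taking the better of the two constructions proves the claim.
\end{proof}

\subsection{Weaker Assumptions Do Not Suffice}

One might hope to assume only that the Bayes optimal classifier is fair. The strongest conventional form of this assumption gives it the same confusion matrix in both groups. That implies Demographic Parity, Equalized Odds, Calibration in the sense of \cite{BS}, and equal base rates.

\begin{prop}\label{confusion}
For $k=3$, no method always recovers the Bayes optimal classifier from One-Sided Bias, even if that classifier is promised to have the same true confusion matrix in both groups.
\end{prop}
\begin{proof}
Take the following densities with respect to the uniform distribution on $\{-1,1\}^2$:
\begin{align*}
100f&=(45-2x_1-2x_2,\ \ 45+4x_1+2x_2,\ \ 10),\\
100f'&=(45+8x_1-2x_2,\ \ 45+8x_1+4x_2,\ \ 10).
\end{align*}
Then $f'_3=f_3$, $f'_2=2f_2-4.5f_3$ and $f'_1=6f_1+5f_2-45f_3$, so Lemma \ref{hide} applies. The Bayes optimal classifier predicts $2$ when $x_1=1$ under $f$, and when $x_2=1$ under $f'$. Otherwise it predicts $1$. In both cases the label masses are $(43,49,10)/200$ where it predicts $2$, and $(47,41,10)/200$ where it predicts $1$. Let Group $A$ be $f$, and let Group $B$ be $f$ or $f'$.
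\end{proof}

The tolerance $\epsilon\|U\|_A$ also cannot be relaxed to $\epsilon\max|U(y,a)|$. Take two points with label masses $(\frac12-\delta,0,\delta,0)$ and $(0,\frac12-\delta,0,\delta)$, and form a second population by exchanging labels $1$ and $2$. Values differ by at most $4\delta\max|U(y,a)|$. Lemma \ref{hide} applies because $f_3$ and $f_4$ span all functions. Yet for small $\delta$ the Bayes optimal classifiers are nearly perfect and disagree everywhere.

\section{General Bias Models}\label{general}

Consider instances that satisfy exact Equal Value and in which every label has positive probability. Call a bias model \emph{correctable} if some method returns an optimal classifier for Group $B$ on every such instance, for every utility.

\begin{defn}
Biases $M$ and $M'$ form a \textbf{resonant pair} if some positive multiple $N$ of $M(M')^{-1}$ has both of the following properties:
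\begin{enumerate}
\item $\pi N=\pi$ for some strictly positive row vector $\pi$;
\item $N$ has a complex eigenvalue $\lambda\ne1$ with $|\lambda|=1$.
\end{enumerate}
\end{defn}

\begin{thm}\label{char}
A bias model is correctable if and only if it contains no resonant pair. Every correctable model is corrected by Equal Value Re-Weighting with tolerance zero.
\end{thm}
\begin{proof}
Suppose there is no resonant pair. Let $W=c(M')^{-1}$ satisfy \eqref{constraint} with $\epsilon=0$, and let $N=MW/Z$. Lemma \ref{near} did not use triangularity, so such a $W$ exists and $V_B(NU)=V_B(U)$ for all $U$. If all columns of $U$ equal $v$, then $V_B(U)=\pi v$, where $\pi$ is the vector of true base rates. Hence $\pi N=\pi$.

The operator $T$ that $N$ induces on the quotient space is an isometry. Its positive and negative powers are bounded, so it is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. These are eigenvalues of $N$, so they all equal $1$, and $T=I$. Therefore $\tilde u(h;WU)=u_B(h;U)$ for every $h$ and $U$, and the output is optimal.

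Conversely, let $N$, $\pi$ and $\lambda=e^{i\alpha}$ come from a resonant pair. Scale $\pi$ to sum to one, and choose $\xi\neq0$ with $\xi N=\lambda\xi$. On the circle $\R/2\pi\mathbb Z$ with its uniform probability measure, define
\[
f(x)=\pi+\delta\operatorname{Re}(e^{ix}\xi),
\]
with $\delta>0$ small enough that $f$ is positive. Then $f'(x):=f(x)N=f(x+\alpha)$. Let Group $A$ be $f$, let Group $B$ be $f$ or $f'$, and allow all classifiers. Both choices satisfy Equal Value. Since $fM$ is proportional to $f'M'$, they give the same training distribution.

As $\lambda\ne1$, the vector $\xi$ is not a multiple of $\pi$. So there is a real $v$ with $\pi v=0$ and $\xi v\ne0$. Let accepting have utility $v_y$ and rejecting have utility $0$. For some phase $x_0$, the optimal decision is given by the sign of $\cos(x+x_0)$ under $f$, and of $\cos(x+x_0+\alpha)$ under $f'$. These signs differ on a set of positive measure, so no classifier is optimal for both.
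\end{proof}

\begin{cor}
Let $k\ge3$, and enlarge One-Sided Bias by allowing label $1$ to be recorded as label $2$. The resulting model is not correctable, even when restricted to an arbitrarily small neighborhood of the identity.
\end{cor}
\begin{proof}
Start from the identity matrix and replace its upper left $2\times2$ block by a rotation through a small angle $\alpha\neq0$. Choose the entries $(3,1)$ and $(3,2)$ so that all columns sum to one. The resulting $N$ fixes $(1,\dots,1)$, has eigenvalue $e^{i\alpha}$, and tends to $I$ as $\alpha\to0$.

Choose $M'$ near $I$ with all permitted entries positive and all row sums below one. The product $M=NM'$ vanishes at every forbidden entry, and it is close to $M'$ when $\alpha$ is small. So $M$ and $M'$ are a resonant pair in the model.
\end{proof}

\section{Recovery from Finite Samples}

Constraint \eqref{constraint} consists of infinitely many inequalities. For One-Sided Bias, it is enough to match one ellipsoid from each group.

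With finite samples, the guarantee must depend on how much information the bias destroys. For $v\in\R^k$ define
\[
|v|_g=\max_{h\in\cH_g}\big|\E_{D_g}[v_y\mathbf 1\{h(x)=1\}]\big|.
\]
This equals $\|U\|_g$ for the utility whose first column is $v$ and whose other columns vanish. We assume that the learner is given numbers $\sigma\in(0,1]$ and $\Lambda\ge1$ with
\[
|v|_A\ge\sigma\|v\|_\infty\ \text{ for all }v,\qquad \|W_0\|_{\infty\to\infty}\le\Lambda.
\]
The first condition says that the labels have linearly independent effects on the features, as seen by $\cH_A$. The second bounds the severity of the bias. Let $d$ bound the VC dimension of $\{h^{-1}(a):h\in\cH_g\}$ for every $a$ and $g$.

We use two facts from convex geometry. Let $K\subset\R^k$ be a convex body symmetric about the origin, and let $\Sigma$ be the covariance matrix of the uniform distribution on $K$.
\begin{enumerate}
\item The body $\Sigma^{-1/2}K$ lies in the ball of radius $k+1$ \cite{KLS95}.
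\item Suppose we have a membership oracle for $K$, and $K$ lies between the centered balls of radii $1$ and $r$. With probability $1-\delta$, a randomized algorithm approximates $\Sigma$ within a factor $1\pm t$ in the semidefinite order, in time polynomial in $k$, $\log r$, $1/t$ and $\log(1/\delta)$ \cite{KLS97}.
\end{enumerate}

\begin{thm}\label{efficient}
Let $\alpha,\delta\in(0,1/2)$. Suppose the bias is one-sided and $\epsilon$-Equal Value holds with $\epsilon\le c\alpha\sigma/(k^3\log k)$, for a small absolute constant $c$. Given
\[
n=\operatorname{poly}(k,m,\Lambda,1/\sigma)\cdot\frac{d+\log(1/\delta)}{\alpha^2}
\]
examples from each of $D_A$ and $\tilde D$, a polynomial-time algorithm with an ERM oracle finds a matrix $W$ such that the following holds with probability $1-\delta$. For every $U$ with entries in $[-1,1]$, ERM with utility $WU$ on the biased sample has true utility at least $V_B(U)-\alpha$.
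\end{thm}
\begin{proof}
Let $K_A$ and $K_B$ be the unit balls of the empirical versions of $|\cdot|_g$, computed on the clean and the biased sample respectively. Membership in either can be tested with two ERM calls. The algorithm estimates their covariance matrices, computes lower triangular Cholesky factors $L_A$ and $L_B$ with positive diagonals, and returns
\[
W=L_BL_A^{-1}.
\]

By VC uniform convergence, with probability $1-\delta/2$ each sample estimates all the probabilities $\Pr[y=i,\,h(x)=a]$ of its distribution to within
$\gamma=O\big(\sqrt{(d+\log(km/\delta))/n}\big)$.
Choose $n$ so that we may take $\gamma=c\alpha\sigma^2/(m\Lambda k^4\log k)$, and put $\zeta=\epsilon+k\Lambda\gamma/\sigma$.

By \eqref{stakes}, $|v|_B$ is within a factor $1\pm\epsilon$ of $|v|_A$. Hence the empirical norm of $v$ on the clean sample and that of $W_0v$ on the biased sample are both within a factor $1\pm\zeta$ of $|v|_A$. So $W_0^{-1}K_B$ lies between the bodies $(1\pm O(\zeta))K_A$. Comparing volumes and integrals of squared linear forms shows that the covariances of $W_0^{-1}K_B$ and $K_A$ agree within a factor $1\pm O(k\zeta)$.

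Both $K_A$ and $K_B$ contain the unit ball. They lie in the balls of radii $2\sqrt k/\sigma$ and $2\Lambda\sqrt k/\sigma$ respectively. By the second fact, we can estimate both covariances within a factor $1\pm\gamma$, with total failure probability $\delta/2$. Then the matrix $T=L_A^{-1}W_0^{-1}L_B$ has all its singular values in $1\pm O(k\zeta)$. It is lower triangular with positive diagonal, so Lemma \ref{rigid} gives $\|T-I\|_{2\to2}=O(k\zeta\log k)$.

By the first fact and the radii above, $L_A$ has condition number $O(k^{3/2}/\sigma)$. The residual bias is $N=W_0^{-1}W=L_ATL_A^{-1}$, so
\[
\|N-I\|_{\infty\to\infty}\le\sqrt k\,\|N-I\|_{2\to2}=O(k^3\zeta\log k/\sigma)\le\alpha/4.
\]
Thus $\tilde u(h;WU)=u_B(h;NU)$ is within $\alpha/4$ of $u_B(h;U)$. The entries of $WU=W_0NU$ are at most $2\Lambda$ in absolute value, so the empirical utility is within $2km\Lambda\gamma\le\alpha/4$ of $\tilde u(h;WU)$. Both estimates hold for all $h$ and $U$, so ERM loses at most $\alpha$.
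\end{proof}

\section{Conclusion}

For two groups that can be served equally well, the possibility of recovery depends on the directions in which a bias may act, and not on its severity. Every one-sided bias can be undone, while arbitrarily mild two-sided biases can be irreversible. When equality holds only up to $\epsilon$, the unavoidable cost under One-Sided Bias is of order $\min\{1,\epsilon+\epsilon^2\log^2k\}$.

These results have limits. Like \cite{BS}, we need one unbiased group and a bias that is independent of the features given the group and the true label. Equal Value is an assumption about the world that biased data alone cannot confirm. Finally, our efficient algorithm loses polynomial factors in $k$ and $1/\sigma$ in its dependence on $\epsilon$. We leave open whether the optimal bound can be reached with polynomially many ERM calls.

\end{document}
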